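# A Short Proof of the Global Error Bound for the Extended Vertical LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Xiu established a global error bound for the extended vertical linear complementarity problem under the row $\mathcal W$-property. We derive their bound, with the same coefficient and in any norm, from the definition of that property by sorting the rows once. The proof takes a few lines and quotes no earlier result. Under the same assumption, we also show that the coefficient is the largest norm of the inverse of a row representative matrix, and that no smaller coefficient is valid for all data vectors. This answers a question of Wu and Wang.

**Key words.** Extended vertical LCP; global error bound; row $\mathcal W$-property; row representative.

## 1 Introduction

Let $k\ge1$, and let $\mathbf M=(M_0,\dots,M_k)$ and $\mathbf q=(q_0,\dots,q_k)$ consist of matrices $M_j\in\mathbb R^{n\times n}$ and vectors $q_j\in\mathbb R^n$. The extended vertical linear complementarity problem, EVLCP$(\mathbf M,\mathbf q)$, asks for a zero of the residual

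$$r(x):=\min_{0\le j\le k}(M_jx+q_j),\qquad x\in\mathbb R^n, \tag{1.1}$$

the minimum being taken in each component. The choice $M_0=I$, $q_0=0$ gives the vertical LCP of Cottle and Dantzig [5], and the standard LCP if also $k=1$. By a theorem of Gowda and Sznajder [7], unique solvability for every $\mathbf q$ is equivalent to the row $\mathcal W$-property of $\mathbf M$, which is recalled in Section 2.

A *row rearrangement* $\mathbf M'=(M'_0,\dots,M'_k)$ of $\mathbf M$ is obtained by permuting the $i$th rows among the $k+1$ blocks, independently for each $i$. Let $\mathcal R(\mathbf M)$ be the set of these rearrangements. The main theorem of Zhang, Chen and Xiu [15, Theorem 4.1] states that, under the row $\mathcal W$-property, the solution $x^*$ satisfies

$$\|x-x^*\|\le\beta(\mathbf M)\,\|r(x)\|\qquad\text{for all }x\in\mathbb R^n \tag{1.2}$$

in every $p$-norm, $1\le p\le\infty$. Here, with $D=\operatorname{diag}(d)$,

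$$\beta(\mathbf M):=\max_{\mathbf M'\in\mathcal R(\mathbf M)}\ \max_{0\le j<l\le k}\ \max_{d\in[0,1]^n}\big\|[(I-D)M'_j+DM'_l]^{-1}\big\|. \tag{1.3}$$

For the P-matrix LCP this is the bound of Chen and Xiang [2]. Their idea of writing $r(x)$ as a nonsingular matrix times $x-x^*$ underlies the two proofs described next, and ours as well.

The proof in [15] first treats $k=1$, using a three-case formula for $d$ from [2] and a determinantal characterization of the row $\mathcal W$-property from [11]. It reduces the general case to this one by rearranging the rows twice, first at $x^*$ and then at $x$. The reduction also requires that pairs of rearranged blocks inherit the property.

The simplest later argument that we know is that of Wu and Wang [13, Theorem 3.1]; see also [12]. They combine the mean value theorem for generalized gradients [4, Theorem 2.3.7] with the characterization in [11]. Under the row $\mathcal W$-property, they obtain

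$$\|x-x^*\|\le\max_{G\in\mathcal C}\|G^{-1}\|\,\|r(x)\|, \tag{1.4}$$

where

$$\mathcal C:=\Big\{\sum_{j=0}^kD_jM_j:\ D_j\text{ nonnegative diagonal},\ \sum_{j=0}^kD_j=I\Big\}.$$

A row of $G\in\mathcal C$ may mix $k+1$ rows, whereas (1.3) allows only two, so (1.4) does not by itself give (1.2). Wu and Wang observed numerically that the two coefficients agree and asked for a proof [13, Section 5].

In this paper, we sort the rows by the *increments* $M_j(x-x^*)$ instead of the values at $x^*$ and $x$. The residual then lies between the first and the last increment, and (1.2) follows at once. No case distinction, reduction to $k=1$, nonsmooth calculus or characterization theorem is needed.

The whole proof of (1.2) consists of Lemma 2.1 in Section 2 and Theorem 3.1 in Section 3. The remaining material is supplementary. In Section 3 we also recover the second error bound of [15] and reprove that $x^*$ exists, so that even this fact need not be quoted. In Section 4 we evaluate $\beta(\mathbf M)$ and answer the question of Wu and Wang. Section 5 contains an example.

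We write $A_{i\cdot}$ for the $i$th row of $A$ and $\operatorname{adj}A$ for its adjugate. Inequalities, minima and maxima of vectors are componentwise. Unless a subscript is shown, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$ or the matrix norm it induces.

## 2 Row $\mathcal W$-Property

We use the same definition as [15].

**Definition 2.1** [7] The block matrix $\mathbf M$ has the row $\mathcal W$-property if $z=0$ is the only vector with

$$\min_jM_jz\le0\le\max_jM_jz. \tag{2.1}$$

**Lemma 2.1** *If $\mathbf M$ has the row $\mathcal W$-property, then every $G\in\mathcal C$ is nonsingular.*

**Proof:** Each $(Gz)_i$ is a weighted average of the numbers $(M_jz)_i$, so $\min_jM_jz\le Gz\le\max_jM_jz$. Hence $Gz=0$ forces $z=0$. ∎

The set $\mathcal C$ is compact and convex, and it contains every matrix $(I-D)M'_j+DM'_l$ in (1.3). Under the row $\mathcal W$-property, the maxima in (1.3) and (1.4) therefore exist.

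**Remark 2.1** Lemma 2.1 is one direction of the characterization in [11]. The converse, used only in Section 5, is just as direct. If $z$ satisfies (2.1), then for each $i$ some weighted average of the $(M_jz)_i$ is zero, so $Gz=0$ for some $G\in\mathcal C$.

## 3 Global error bounds for $k\ge1$

**Theorem 3.1** *Suppose that $\mathbf M$ has the row $\mathcal W$-property. Then for every $\mathbf q$ and all $x,y\in\mathbb R^n$,*

$$\|x-y\|\le\beta(\mathbf M)\,\|r(x)-r(y)\|. \tag{3.1}$$

*In particular, taking $y=x^*$ gives (1.2).*

**Proof:** Put $h=x-y$. For each $i$, sort the $i$th rows of the blocks by their products with $h$, breaking ties arbitrarily. This gives $\mathbf M'\in\mathcal R(\mathbf M)$ with

$$M'_0h\le M_jh\le M'_kh,\qquad j=0,\dots,k.$$

Add $M_jy+q_j$ to all three terms, take the minimum over $j$, and subtract $r(y)$. The result is

$$M'_0h\le r(x)-r(y)\le M'_kh. \tag{3.2}$$

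A number in a closed interval is a convex combination of the endpoints. So for some $d\in[0,1]^n$,

$$r(x)-r(y)=[(I-D)M'_0+DM'_k]\,(x-y). \tag{3.3}$$

The matrix in brackets is nonsingular by Lemma 2.1, and its inverse has norm at most $\beta(\mathbf M)$ by (1.3). ∎

**Remark 3.1** Inequality (3.2) is the standard fact that a difference of two minima lies between the smallest and the largest of the differences. Our observation is that its two ends already supply the two blocks required in (1.3).

The second bound of [15] also follows from (3.2), by the product argument of Mathias and Pang [9] and Xiu and Zhang [14]. For $A,B\in\mathbb R^{n\times n}$, let

$$\alpha\{A,B\}:=\min_{\|z\|_\infty=1}\max_i\,(Az)_i(Bz)_i .$$

**Corollary 3.1** [15, Theorem 4.2] *Suppose that $\mathbf M$ has the row $\mathcal W$-property and $r(x^*)=0$. Then for all $x\in\mathbb R^n$,*

$$\|x-x^*\|_\infty\le\max_{\mathbf M'\in\mathcal R(\mathbf M)}\ \max_{0\le j<l\le k}\frac{\|M'_j+M'_l\|_\infty}{\alpha\{M'_j,M'_l\}}\ \|r(x)\|_\infty. \tag{3.4}$$

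**Proof:** If $(M'_jz)_i(M'_lz)_i\le0$ for all $i$, then $z$ satisfies (2.1) and so $z=0$. The denominators are therefore positive.

Take $y=x^*$ in (3.2), and put $a=M'_0h$, $b=M'_kh$ and $v=r(x)$. Then $(v_i-a_i)(v_i-b_i)\le0$, which gives $a_ib_i\le v_i(a_i+b_i)$ for each $i$. Hence

$$\alpha\{M'_0,M'_k\}\,\|h\|_\infty^2\le\max_ia_ib_i\le\|v\|_\infty\,\|M'_0+M'_k\|_\infty\,\|h\|_\infty ,$$

and (3.4) follows. ∎

Both [13] and [15] take the existence of $x^*$ as known. It too can be deduced from (3.3). The argument below is modelled on Clarke's proof of the Lipschitz inverse function theorem [3].

**Proposition 3.1** [7] *If $\mathbf M$ has the row $\mathcal W$-property, then the EVLCP$(\mathbf M,\mathbf q)$ has exactly one solution for every $\mathbf q$.*

**Proof:** By (3.1), $r$ is injective and $\|r(x)\|_2\to\infty$ as $\|x\|_2\to\infty$. Thus the continuous function $\|r\|_2$ has a minimizer $y$. We show that $v:=r(y)$ is zero.

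Let $w$ be the point of least Euclidean norm in the compact convex set $\{G^Tv:G\in\mathcal C\}$. Its optimality condition is $v^TGw\ge\|w\|_2^2$ for all $G\in\mathcal C$. For $t>0$, (3.3) gives $r(y-tw)=v-tG_tw$ with some $G_t\in\mathcal C$. Therefore

$$0\le\|r(y-tw)\|_2^2-\|v\|_2^2\le-2t\|w\|_2^2+t^2\max_{G\in\mathcal C}\|Gw\|_2^2 .$$

Dividing by $t$ and letting $t\to0$ gives $w=0$. So $G^Tv=0$ for some $G\in\mathcal C$, and $v=0$ by Lemma 2.1. ∎

## 4 The error bound coefficient

For $\sigma\in\{0,\dots,k\}^n$, the *row representative* $A_\sigma$ is the matrix whose $i$th row is $(M_{\sigma_i})_{i\cdot}$ for each $i$.

**Theorem 4.1** *Suppose that $\mathbf M$ has the row $\mathcal W$-property. Then*

$$\max_\sigma\|A_\sigma^{-1}\|=\beta(\mathbf M)=\max_{G\in\mathcal C}\|G^{-1}\|. \tag{4.1}$$

*Moreover, there are $\mathbf q$ and $x\ne x^*$ for which (1.2) is an equality.*

**Proof:** Each $A_\sigma$ is the block $M'_0$ of some row rearrangement, and each matrix inverted in (1.3) lies in $\mathcal C$. So (4.1) holds with "$\le$" in both places. It remains to bound the last term by the first.

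Let $G=\sum_jD_jM_j\in\mathcal C$ and put $\lambda_\sigma=\prod_i(D_{\sigma_i})_{ii}\ge0$. The determinant and the cofactors of a matrix are affine functions of each row separately. Expanding one row at a time gives

$$\det G=\sum_\sigma\lambda_\sigma\det A_\sigma,\qquad \operatorname{adj}G=\sum_\sigma\lambda_\sigma\operatorname{adj}A_\sigma .$$

All these matrices are nonsingular by Lemma 2.1, so

$$G^{-1}=\sum_\sigma\frac{\lambda_\sigma\det A_\sigma}{\det G}\,A_\sigma^{-1}. \tag{4.2}$$

The determinant has no zero on the convex set $\mathcal C$, so its sign is constant there. The coefficients in (4.2) are thus nonnegative, and they sum to one. Hence $\|G^{-1}\|\le\max_\sigma\|A_\sigma^{-1}\|$, which proves (4.1).

Now choose $\sigma$ and $u$ with $\|u\|=1$ and $\|A_\sigma^{-1}u\|=\beta(\mathbf M)$. Set $(q_j)_i=0$ if $j=\sigma_i$, and $(q_j)_i=1$ otherwise. Then $r(x)=A_\sigma x$ near the origin, and $x^*=0$. For small $t>0$, the point $x=tA_\sigma^{-1}u$ satisfies $\|r(x)\|=t$ and $\|x-x^*\|=t\beta(\mathbf M)$. ∎

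The second equality in (4.1) is the one asked for in [13]. Theorem 4.1 also shows that $\beta(\mathbf M)$ is the least coefficient for which (1.2) holds for all $\mathbf q$ simultaneously. In the $\infty$-norm it therefore cannot exceed the coefficient in (3.4), which recovers the comparison of the two bounds in [15].

**Remark 4.1** For $k=1$ and the $\infty$-norm, (4.1) was proved by Dussault and Gilbert [6]. The technique behind (4.2) is classical. Reductions of convex families of nonsingular matrices to their vertices appear in [8, 10], and a similar average with determinantal weights represents least squares solutions in [1].

## 5 Numerical example

**Example 5.1** Consider the $\infty$-norm and the matrices of [13, Example 2.1],

$$M_0=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad M_2=\begin{pmatrix}2&1\\0&1\end{pmatrix}.$$

Every $G\in\mathcal C$ has rows $(a,b)$ and $(-c,1)$ with $a\ge1$ and $b,c\ge0$. Thus $\det G=a+bc>0$, and $\mathbf M$ has the row $\mathcal W$-property by Remark 2.1. Moreover,

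$$\|G^{-1}\|_\infty=\frac{\max(1+b,\ a+c)}{a+bc}.$$

**Table 5.1.** Values of $\|A_\sigma^{-1}\|_\infty$.

| | $\sigma_2=0$ | $\sigma_2=1$ | $\sigma_2=2$ |
|---|---|---|---|
| $\sigma_1=0$ | 1 | 1 | 2 |
| $\sigma_1=1$ | 2 | 3 | 1 |
| $\sigma_1=2$ | 1 | 1 | 1 |

By Theorem 4.1, $\beta(\mathbf M)=3$. This agrees with the value found in [13] through nine maximizations over $[0,1]^2$.

To illustrate the proof of Theorem 3.1, let $q_1=0$ and $q_0=q_2=(1,1)^T$, so that $x^*=0$. At $x=(1,-2)^T$, sorting gives

$$M'_0=\begin{pmatrix}1&1\\-2&1\end{pmatrix},\qquad M'_2=I .$$

Here (3.2) reads $(-1,-4)^T\le(0,-4)^T\le(1,-2)^T$, and (3.3) holds with $d=(1/2,0)$. At $x=(1,3)^T$ we have $r(x)=(1,1)^T$, so (1.2) is an equality.
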